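# Local-Maximum Identification in Graph Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arm of a bandit on a graph is an $\varepsilon$-local maximum if no neighbor has a mean larger by more than $\varepsilon$. We study how many noisy samples are needed to find one. On every graph with $K$ arms and maximum degree $d$, we show that $\widetilde O(d\Lambda/\varepsilon^2)$ samples suffice, where
$$\Lambda=\max\big\{1,\ \min\{1/\varepsilon,\ (K/d)^{1/6},\ (K/d^2)^{1/4}\}\big\}.$$
We prove matching lower bounds, up to logarithmic factors, on hypercubes, Hamming graphs and regular expanders. A sixth root of $K$ thus replaces the square root that governs noiseless local search. On Hamming graphs, local maxima are pure Nash equilibria. For one-step games with bounded potential, our bounds close the gap left by Song, Mei and Bai (2022), for every number of players.

## 1 INTRODUCTION

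A learner faces $K$ arms placed on the vertices of a known graph $G$ of maximum degree $d\ge1$. At time $t$ she pulls an arm $I_t$ and receives an independent observation with unknown mean $\mu_{I_t}$. She seeks an *$\varepsilon$-local maximum*, that is, an arm $v$ such that
$$\mu_u\le\mu_v+\varepsilon\quad\text{for every neighbor }u\text{ of }v.$$
An algorithm with stopping time $\tau$ is *$\delta$-correct* if, on every instance, it stops with a wrong answer with probability at most $\delta$. Let $T_G(\varepsilon,\delta)$ be the infimum, over $\delta$-correct algorithms, of the worst-case value of $\mathbb E[\tau]$.

This is the task of hill-climbing when candidates can only be evaluated with noise. It contains best-arm identification for means that are unimodal on $G$ with a known minimum slope. It also contains the learning of a pure $\varepsilon$-Nash equilibrium in a common-payoff game.

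Our starting point is the analysis by Poiani et al. (2025) of unimodal bandits on a path. They separate two costs. *Certifying* an arm involves only its neighbors. *Finding* it can cost much more, because it may be a small spike among flat arms. Their flat instances are easy for our task, since almost every flat arm is a valid answer. We show that a chain of spikes, hidden among decoys, is hard, and that no instance is substantially harder.

**Related Work.** Without noise, a random warm start followed by steepest ascent uses $O(\sqrt{Kd})$ queries (Aldous, 1983; Aaronson, 2006). This is optimal on the hypercube (Zhang, 2009) and nearly optimal on bounded-degree expanders (Brânzei et al., 2024). These lower bounds hide a long increasing path. They do not capture the cost of noise, since the path soon stands far above its surroundings and is then cheap to follow.

With noise, hill-climbing with statistical tests (Greiner, 1996) uses $\widetilde O(d/\varepsilon^3)$ samples. Repeating the queries of Aldous's algorithm uses $\widetilde O(\sqrt{Kd}/\varepsilon^2)$. Nguyen et al. (2019) analyze noisy climbing under a convexity assumption. Yu and Mannor (2011) and Combes and Proutière (2014) study regret when the means are unimodal on a graph.

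For potential games with $n$ players, $A$ actions each and bounded potential, Song et al. (2022) learn a pure $\varepsilon$-equilibrium from $\widetilde O(nA/\varepsilon^3)$ plays. They prove that $\Omega(nA/\varepsilon^2)$ plays are necessary. Estimating the whole game costs $\widetilde O(A^n/\varepsilon^2)$. They leave the gap between these bounds open.

**Contributions.** **(1)** On rapidly mixing graphs, we prove that finding a local maximum costs $\Lambda$ times more than certifying one, up to a power of the mixing time (Theorem 2.2). **(2)** We give an algorithm that attains this factor on every graph, up to one logarithm (Theorem 3.3). **(3)** We deduce the sample complexity of pure equilibria for all $n$ and $A$, up to logarithms (Theorem 4.1 and Corollary 4.2). The rate is $A/\varepsilon^2$ for two players. It becomes $nA/\varepsilon^3$ once $n$ exceeds a multiple of $\log(1/\varepsilon)$.

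**Setting and Notation.** The noise is $1$-sub-Gaussian, and $\max_v\mu_v-\min_v\mu_v\le1$. We take $\varepsilon\le1/2$ and $\delta\le1/4$. The letters $c,C$ denote positive absolute constants. We write $\mathcal N(v)$ for the neighbors of $v$, and
$$\Lambda(K,d,\varepsilon):=\max\Big\{1,\ \min\Big\{\frac1\varepsilon,\ \Big(\frac Kd\Big)^{1/6},\ \Big(\frac K{d^2}\Big)^{1/4}\Big\}\Big\}.$$
An instance is *$\Delta$-unimodal* if it has a unique best arm and every other arm has a neighbor whose mean is larger by at least $\Delta$. In a $2\varepsilon$-unimodal instance, the best arm is the only $\varepsilon$-local maximum. Let $\mathcal S_\varepsilon$ be the set of $2\varepsilon$-unimodal Bernoulli instances with means in $[1/4,3/4]$.

## 2 LOWER BOUNDS

We bound the cost of certification (Theorem 2.1) and then the cost of search (Theorem 2.2). Both bounds require correctness only on $\mathcal S_\varepsilon$, so they also apply to unimodal best-arm identification on $G$. The proofs are in Appendix C.

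### 2.1 Dependence on the Risk

The first bound is a standard change of measure at each neighbor of the best arm.

**Theorem 2.1.** *Let $G$ have diameter at most $D$, and let $\varepsilon\le1/(12D)$. Any algorithm that is $\delta$-correct on $\mathcal S_\varepsilon$ satisfies, on some instance of $\mathcal S_\varepsilon$,*
$$\mathbb E[\tau]\ge c\,\frac d{\varepsilon^2}\log\frac1\delta .$$

### 2.2 Dependence on the Number of Arms

For positive integers $b$ and $D$, call $G$ *$(b,D)$-mixing* if there are doubly stochastic matrices $P_1,\dots,P_D$ with the following properties:

- $P_s(u,v)>0$ only if $v\in\mathcal N(u)\cup\{u\}$;
- every entry of $P_1$ is at most $1/b$;
- every entry of $P_1\cdots P_D$ lies in $[\frac1{2K},\frac3{2K}]$.

Such a graph has diameter at most $D$.

**Theorem 2.2.** *Let $G$ be $(b,D)$-mixing with $K\ge4$, and let $\varepsilon\le1/(12D)$. Any algorithm that is $\delta$-correct on $\mathcal S_\varepsilon$ satisfies, on some instance of $\mathcal S_\varepsilon$,*
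$$\mathbb E[\tau]\ge c\,\frac{b\,\Lambda(K,b,\varepsilon)}{D^5\,\varepsilon^2}.$$

**Examples.** The Hamming graph on $[A]^n$ joins words that differ in one coordinate. It is $(A,n)$-mixing: let $P_s$ resample coordinate $s$ uniformly.

Next, let $G$ be $d$-regular, and let its simple random walk $P$ have second eigenvalue $1-\lambda<1$. Take $P_1=P$ and $P_s=(I+P)/2$ for $s\ge2$. The entries of $((I+P)/2)^t$ are within $(1-\lambda/2)^t$ of $1/K$. Hence $G$ is $(d,D)$-mixing with $D=1+\lceil2\lambda^{-1}\log(2K)\rceil$. On expanders, $D=O(\log K)$.

**Proof Sketch.** We count samples in units of $\varepsilon^{-2}$ and ignore powers of $D$. The instance has $L$ levels, each about $\varepsilon$ higher than the last. A level consists of $W$ random walks from a common center. The means decrease along all of these walks except one. That walk increases, and a random bridge joins its end to the next center.

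The learner has three natural ways to advance.

1. She can find the increasing walk. If $W\ge b$, its first step is a spike among about $b$ similar arms. This costs $b$ per level.
2. She can look for the bridge. It stands about $L\varepsilon$ above the background, so testing one location costs only $L^{-2}$. There are $Wb$ locations, so this costs $Wb/L^2$ per level.
3. She can try to land on a later level at random. This takes $K/(LW)$ tests, each of cost $L^{-2}$.

All three cost at least $Lb$ in total if $W=\max\{b,L^2\}$ and $L^4Wb\le K$. These constraints produce the two roots in $\Lambda$. To handle arbitrary algorithms, we combine a pigeonhole argument over levels with the simulator technique of Simchowitz et al. (2017), which Poiani et al. (2025) apply to a single spike.

## 3 ALGORITHMS

Our algorithm makes independent attempts to produce a candidate and tests each candidate locally (Section 3.1). An attempt uses a climbing routine (Section 3.2), accelerated by coarse measurements (Section 3.3). The proofs are in Appendix D.

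**Notation.** Set
$$\alpha:=\varepsilon/7,\qquad k:=\lceil\Lambda(K,d,\varepsilon)\rceil,\qquad\gamma:=k\alpha\le1,\qquad\iota:=\log(1500\,kd/\alpha^2).$$
For $\rho\le1$, a *$\rho$-estimate* of an arm is the average of $\lceil2\iota/\rho^2\rceil$ fresh samples. It is *valid* if it is within $\rho$ of the mean. Its *price* is $(\alpha/\rho)^2$.

We write $\hat\mu(v)$ for an $\alpha$-estimate and $\tilde\mu(v)$ for a $\gamma$-estimate. Each is drawn when first needed and then reused for the rest of the attempt.

### 3.1 Recommendation and Stopping Rules

Suppose attempt $r\ge1$ produces a candidate $v$. We draw $\lceil2\alpha^{-2}\log(2^{r+1}(d+1)/\delta)\rceil$ fresh samples from $v$ and from each of its neighbors. We stop and recommend $v$ if no neighbor's average exceeds that of $v$ by more than $5\alpha$. This is a fixed-sample analogue of the local stopping rule of Poiani et al. (2025).

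**Lemma 3.1.** *This rule is $\delta$-correct however the candidates are produced. It accepts a $3\alpha$-local maximum with probability at least $7/8$.*

### 3.2 Screened Climbing

After many uphill moves, the current arm is far above most arms, and a few samples suffice to dismiss them. The routine $\mathrm{Climb}(v_1)$ exploits this. At step $i=1,2,\dots$, with leader $v_i$, it acts as follows.

1. Draw a fresh $\rho_i$-estimate of each $u\in\mathcal N(v_i)$, where $\rho_i:=\min\{1,i\alpha/4\}$. Call $u$ a *challenger* if this estimate is at least $\hat\mu(v_i)-\rho_i$.
2. If some challenger has $\hat\mu(u)\ge\hat\mu(v_i)+\alpha$, move to $v_{i+1}:=u$. Otherwise return $v_i$.

**Lemma 3.2.** *If all estimates are valid, the following hold.*

*(a) Climb returns a $3\alpha$-local maximum within $1/\alpha+3$ steps.*

*(b) Its first $j$ steps have price at most $(j+28)d$.*

*(c) For every integer $q\ge1$, its total price is at most $(2q+32)d+|\{u:\mu_u>\mu_{v_1}+q\alpha\}|$.*

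In (c), each high arm is charged $1$. The noiseless analysis of Aldous's algorithm charges it $d$.

### 3.3 Seeding and Flooding

The routine $\mathrm{Seed}(m)$ is Aldous's warm start, run at the coarse accuracy $\gamma$. It draws $\lceil3K/m\rceil$ arms independently and uniformly, and returns the one with the largest $\tilde\mu$.

The routine $\mathrm{Flood}(w)$ runs a breadth-first search from $w$ through the arms $u$ with $\tilde\mu(u)\ge\hat\mu(w)-2\gamma$. Let $z$ maximize $\tilde\mu$ over the resulting component. The routine returns whichever of $w$ and $z$ has the larger $\hat\mu$.

By the definition of $k$, at least one of the following cases holds. An attempt follows the first that does.

- **Case I: $k\ge1/\varepsilon$.** Run Climb from any arm.
- **Case II: $k^4d^2\ge K$.** Run Climb from $\mathrm{Seed}(kd)$.
- **Case III: $k^6d\ge K$.** Run Climb from $\mathrm{Seed}(k^3)$. If it makes $7k$ moves, interrupt it at its current leader $w$ and run a new Climb from $\mathrm{Flood}(w)$.

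The candidate is the arm returned by Climb. An attempt is abandoned if its next estimate would take its total price above $75kd$.

**Theorem 3.3.** *On every graph, this algorithm is $\delta$-correct and satisfies*
$$\mathbb E[\tau]\le C\,\frac d{\varepsilon^2}\Big(\Lambda(K,d,\varepsilon)\log\frac d\varepsilon+\log\frac1\delta\Big).$$

**Proof Sketch.** In Case III, the seed is within $2\gamma$ of one of the best $k^3$ arms. After $O(k)$ moves, the leader is high enough that the flood stays among those arms. The flood ends within $O(\gamma)$ of the top of its component, so only $O(k)$ moves remain. The price is of order $K/k^5+kd$, which is balanced at $k=(K/d)^{1/6}$. In Case II, Lemma 3.2(c) gives a price of order $K/(k^3d)+kd$, which is balanced at $k=(K/d^2)^{1/4}$.

**Efficient Implementation.** The algorithm needs only $K$, $d$, neighbor lists and uniformly random arms. It never stores the whole graph.

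## 4 POTENTIAL GAMES

Consider $n\ge2$ players with $A\ge2$ actions each. Playing a profile $a\in[A]^n$ reveals to the learner a reward in $[0,1]$ for each player $i$, with mean $u_i(a)$. A profile is a *pure $\varepsilon$-equilibrium* if no player gains more than $\varepsilon$ by deviating alone. When all players receive the same reward, these profiles are the $\varepsilon$-local maxima on the Hamming graph.

**Theorem 4.1.** *Let $G$ be the Hamming graph on $[A]^n$ and let $\varepsilon\le10^{-3}$. Put $p:=\lceil6\log_2(1/\varepsilon)\rceil+2$ and $\Lambda:=\Lambda(A^n,n(A-1),\varepsilon)$. Then*
$$c\,\frac{nA}{\varepsilon^2}\Big(\frac{\Lambda}{\min\{n,p\}^6}+\log\frac1\delta\Big)\le T_G(\varepsilon,\delta)\le C\,\frac{nA}{\varepsilon^2}\Big(\Lambda\log\frac{nA}\varepsilon+\log\frac1\delta\Big).$$
*The lower bound holds already for common-payoff games with Bernoulli rewards.*

A game has *potential* $\Phi$ if every unilateral deviation changes the deviator's mean reward and $\Phi$ by the same amount (Monderer and Shapley, 1996). Common-payoff games have a potential of range at most $1$.

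**Corollary 4.2.** *Fix $\delta$ and let $\varepsilon\le10^{-3}$. Up to a power of $\log(nA/\varepsilon)$, the minimax number of plays needed to learn a pure $\varepsilon$-equilibrium is $nA\Lambda/\varepsilon^2$ in each of the following classes:*

*(a) all potential games with a fixed number $n$ of players, with constants depending on $n$;*

*(b) potential games whose potential has range at most $1$, uniformly in $n$.*

The proofs are in Appendix E. For fixed $n$, the rate is
$$\frac A{\varepsilon^2}\quad(n=2),\qquad\min\Big\{\frac A{\varepsilon^3},\frac{A^{5/4}}{\varepsilon^2}\Big\}\quad(n=3),\qquad\min\Big\{\frac A{\varepsilon^3},\frac{A^{(n+5)/6}}{\varepsilon^2}\Big\}\quad(n\ge4).$$
So the lower bound of Song et al. (2022) is the right rate for two players, and their upper bound is the right rate for many players. For fixed $n\ge3$, large $A$ and small $\varepsilon$, neither is tight.

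## 5 PERSPECTIVES

We determined the cost of noisy local search on Hamming graphs and regular expanders, up to logarithmic factors. Certification depends only on the degree. Search multiplies that cost by $\Lambda$, which never exceeds a sixth root of the number of arms.

Some assumption on the graph is needed for the lower bound, since bisection is much faster on a path. A characterization for every graph remains to be found, and we have not optimized the logarithmic factors. Our results on games concern pure equilibria of one-step games. They do not give the dependence on states and horizon in Markov games, nor on a potential range that grows with $n$.

## A OUTLINE

- Appendix B compares our rates with earlier bounds.
- Appendix C proves Theorems 2.1 and 2.2.
- Appendix D proves Lemmas 3.1 and 3.2 and Theorem 3.3.
- Appendix E proves Theorem 4.1 and Corollary 4.2.

## B COMPARISON OF BOUNDS

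The table gives $\varepsilon^2T_G(\varepsilon,1/4)$ up to logarithmic factors. The earlier upper bound is the better of hill-climbing and Aldous's algorithm with repeated queries. The last row assumes $\varepsilon\le1/(12D)$, with $D=O(\log K)$ as in Section 2.2.

| Graph | Earlier lower bound | Earlier upper bound | This paper (both bounds) |
|---|---|---|---|
| $[A]^2$ | $A$ | $\min\{A/\varepsilon,A^{3/2}\}$ | $A$ |
| $[A]^3$ | $A$ | $\min\{A/\varepsilon,A^2\}$ | $\min\{A/\varepsilon,A^{5/4}\}$ |
| $[A]^n$, fixed $n\ge4$ | $A$ | $\min\{A/\varepsilon,A^{(n+1)/2}\}$ | $\min\{A/\varepsilon,A^{(n+5)/6}\}$ |
| $\{0,1\}^n$ | $n$ | $\min\{n/\varepsilon,2^{n/2}\}$ | $\min\{n/\varepsilon,2^{n/6}\}$ |
| Regular expander, bounded degree | $1$ | $\min\{1/\varepsilon,K^{1/2}\}$ | $\min\{1/\varepsilon,K^{1/6}\}$ |

## C LOWER BOUNDS

For $y\in[1/4,3/4]$, the Bernoulli relative entropy satisfies
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2.\tag{1}$$

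### C.1 Proof of Theorem 2.1

We may assume that $\mathbb E[\tau]$ is finite on all of $\mathcal S_\varepsilon$. Let $N_v$ be the number of pulls of $v$. We use the following consequence of Lemma 1 of Kaufmann et al. (2016). If two Bernoulli instances $\mu,\mu'$ have different unique correct answers, a $\delta$-correct algorithm that stops almost surely satisfies
$$\sum_v\mathbb E_\mu[N_v]\,\mathrm{kl}(\mu_v,\mu'_v)\ge\log\frac1{2.4\delta}.$$

Let $x$ have degree $d$, and put $\mu_v:=1/4+2\varepsilon(D-\mathrm{dist}(v,x))$. This instance is in $\mathcal S_\varepsilon$, with best arm $x$. For $u\in\mathcal N(x)$, raising $\mu_u$ by $4\varepsilon$ gives an instance of $\mathcal S_\varepsilon$ with best arm $u$. By (1),
$$86\,\varepsilon^2\,\mathbb E_\mu[N_u]\ge\log\frac1{2.4\delta}\ge\frac13\log\frac1\delta.$$
Summing over $u\in\mathcal N(x)$ gives the result. ∎

### C.2 Proof of Theorem 2.2

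**Parameters.** Write $\Lambda=\Lambda(K,b,\varepsilon)$ and set
$$L:=\Big\lfloor\min\Big\{\Lambda,\frac1{12D\varepsilon}\Big\}\Big\rfloor\ge1,\qquad W:=\max\{b,L^2\},\qquad H_\ell:=(2\ell+1)D,\qquad H:=H_L.$$
Since $\Lambda\le1/\varepsilon$, we have $L\ge\Lambda/(24D)$. Also $3D\le H\le3DL$, so $2\varepsilon H\le1/2$. Finally,
$$L^3b\le K\qquad\text{and}\qquad(L-1)L^3Wb\le K.\tag{2}$$
For $L=1$, (2) reduces to $b\le K$, which holds because the rows of $P_1$ sum to one. For $L\ge2$, the inequality $L\le\Lambda$ gives $L^6b\le K$ and $L^4b^2\le K$, hence $L^4Wb\le K$.

**The Random Instance.** Fix an arm $x_0$. For $\ell=0,\dots,L-1$, build level $\ell$ from $x_\ell$ as follows.

1. Draw $W$ independent walks $(X^{\ell,w}_s)_{0\le s\le D}$, $w\in[W]$, starting at $x_\ell$, with kernels $P_1,\dots,P_D$.
2. Draw an independent uniform $J_\ell\in[W]$, and set $Y^\ell_s:=X^{\ell,J_\ell}_s$ for $s\le D$.
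3. Extend $Y^\ell$ by $D$ fresh steps with kernels $P_1,\dots,P_D$. Set $x_{\ell+1}:=Y^\ell_{2D}$.

We place three types of labels on the arms:

- (a) every arm $v$ receives $D-\mathrm{dist}(v,x_0)$;
- (b) the arm $X^{\ell,w}_s$ receives $H_\ell-s$, for all $w$ and $0\le s\le D$;
- (c) the arm $Y^\ell_s$ receives $H_\ell+s$, for $1\le s\le2D$.

Let $h(v)\in[0,H]$ be the largest label on $v$. The instance is Bernoulli with means $\mu_v:=1/4+2\varepsilon h(v)$.

**Lemma C.1.** *The instance belongs to $\mathcal S_\varepsilon$, and its best arm is $x_L$.*

*Proof.* The label $H$ occurs only at $x_L$. For every other label, a label larger by one sits on the same arm or on a neighbor:

- for type (a) at $v\ne x_0$, step toward $x_0$;
- for type (b) with $s\ge1$, step back along the walk;
- for type (c) with $s<2D$, step forward;
- every remaining label is $H_\ell$ at $x_\ell$ for some $\ell<L$, and we step to $Y^\ell_1$.

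Apply this to the largest label on an arm $v\ne x_L$. The larger label cannot be on $v$, so a neighbor $u$ has $h(u)\ge h(v)+1$. ∎

**Truncated Instances.** For $\ell<L$, let $\mathcal F_\ell$ be generated by the levels below $\ell$ and the walks $(X^{\ell,w})_{w\in[W]}$. Define $h_\ell$ like $h$, using only the labels of type (a), those of type (b) from levels at most $\ell$, and those of type (c) from levels below $\ell$. Then $h_\ell$ is $\mathcal F_\ell$-measurable and $0\le h_\ell\le h$.

A doubly stochastic kernel cannot increase the largest atom of a distribution. This gives two facts.

- **(F1)** A walk from a fixed arm, with kernels $P_1,\dots,P_D$ repeated cyclically, has atoms at most $1/b$ after one or more steps. It has atoms at most $3/(2K)$ after $D$ or more steps.
- **(F2)** Given $\mathcal F_\ell$, the arm $x_{\ell+1}$ and each position of each later level have atoms at most $3/(2K)$.

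Let $c_s:=4D^2$ for $s\le D$ and $c_s:=H^2$ for $s>D$. Define
$$g_\ell(v):=\sum_{s=1}^{2D}c_s\mathbf 1\{Y^\ell_s=v\},\qquad U_\ell:=\{X^{j,w}_s:j>\ell,\ w\in[W],\ s\ge1\}\cup\{Y^j_s:j>\ell,\ s>D\}.$$

**Lemma C.2.** *For every arm $v$,*
$$(h(v)-h_\ell(v))^2\le g_\ell(v)+H^2\mathbf 1\{v\in U_\ell\}\qquad\text{and}\qquad H^2\,\mathbb P(v\in U_\ell\mid\mathcal F_\ell)\le\frac{27D^3}{Lb}.$$

*Proof.* If $v\in U_\ell$, or if $v=Y^\ell_s$ with $s>D$, the right side of the first inequality is at least $H^2$. Otherwise, any label on $v$ that $h_\ell$ omits has the form $H_\ell+s$ with $s\le D$ and $v=Y^\ell_s$. Then $v$ also carries the type (b) label $H_\ell-s$, so $h(v)-h_\ell(v)\le2D$.

The set $U_\ell$ lists at most $2(L-1)WD$ positions. By (F2) and (2),
$$H^2\,\mathbb P(v\in U_\ell\mid\mathcal F_\ell)\le9D^2L^2\cdot\frac{3(L-1)WD}K\le\frac{27D^3}{Lb}.\qquad∎$$

**Information Weights.** Put
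$$\omega_\ell(v):=\mathbb E[g_\ell(v)\mid\mathcal F_\ell],\qquad\Omega_\ell:=\sum_{j\le\ell}\omega_j,\qquad\theta:=\frac{1760D^4}b,\qquad\bar\omega_\ell:=\omega_\ell\,\mathbf 1\{\Omega_\ell\le\theta\}.$$
These functions are $\mathcal F_\ell$-measurable. Since $\Omega_\ell(v)$ is nondecreasing in $\ell$,
$$\sum_{\ell<L}\bar\omega_\ell(v)\le\theta\quad\text{for every arm }v.\tag{3}$$
The next lemma shows that the cutoff at $\theta$ rarely affects the walk $Y^\ell$.

**Lemma C.3.** *The event $\mathcal G_\ell:=\{\Omega_\ell(Y^\ell_s)\le\theta\text{ for all }1\le s\le2D\}$ has probability at least $19/20$.*

*Proof.* Fix $s$. Let $(J',Y')$ be a copy of $(J_\ell,Y^\ell)$ that is conditionally independent of it given $\mathcal F_\ell$. Then
$$\mathbb E[\omega_\ell(Y^\ell_s)]=\sum_{r=1}^{2D}c_r\,\mathbb P(Y'_r=Y^\ell_s).$$

Given $x_\ell$ and distinct values of $J_\ell$ and $J'$, the two walks are independent. By (F1), the collision probability is then at most $1/b$ for $r\le D$, and at most $3/(2K)$ for $r>D$.

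The event $J'=J_\ell$ has probability $1/W$. On it, the last $D$ steps of $Y'$ are still fresh, so the collision probability is at most $1/b$ for $r>D$. Therefore
$$\mathbb E[\omega_\ell(Y^\ell_s)]\le4D^3\Big(\frac1W+\frac1b\Big)+DH^2\Big(\frac1{Wb}+\frac3{2K}\Big).$$

For $j<\ell$, the function $\omega_j$ is $\mathcal F_j$-measurable and has total mass $\sum_rc_r\le2DH^2$. By (F2), $\mathbb E[\omega_j(Y^\ell_s)]\le3DH^2/K$. Summing, and using $H\le3DL$, the definition of $W$ and (2), we get
$$\mathbb E[\Omega_\ell(Y^\ell_s)]\le\frac{8D^3}b+\frac{9D^3}b+\frac{27D^3L^3}K\le\frac{44D^3}b.$$
Markov's inequality and a union bound over $s$ give $\mathbb P(\mathcal G_\ell^c)\le88D^4/(b\theta)=1/20$. ∎

**Choice of a Level.** Let $T_0:=Lb/(4\cdot10^7D^4\varepsilon^2)$ and $T:=\lfloor T_0\rfloor$. Run the algorithm for $T$ rounds, padding with pulls of $x_0$ if it stops earlier. Let $\mathbb P$ be the joint law of the random construction, the algorithm's internal randomness and this run. Let $\mathcal E$ be the event that $\tau\le T$ and the answer is $x_L$.

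By (3), $\sum_{\ell<L}\sum_{t\le T}\bar\omega_\ell(I_t)\le T\theta$. So there is a deterministic level $\ell$, fixed from now on, with $\mathbb E\sum_{t\le T}\bar\omega_\ell(I_t)\le T\theta/L$. With $B:=20T\theta/L$, Markov's inequality gives
$$\mathbb P\Big(\sum_{t\le T}\bar\omega_\ell(I_t)>B\Big)\le\frac1{20}.\tag{4}$$

**The Simulator.** Let $S_t:=\mathbf 1\{\sum_{t'\le t}\bar\omega_\ell(I_{t'})\le B\}$. We define two more laws. Both draw the full construction as $\mathbb P$ does, and they differ from it only in the observations.

- Under $\mathbb Q$, every observation is generated with $h_\ell$ in place of $h$.
- Under $\mathbb P'$, observation $t$ is generated with $h$ if $\mathcal G_\ell$ holds and $S_t=1$, and with $h_\ell$ otherwise.

The runs under $\mathbb P$ and $\mathbb P'$ can be coupled to agree unless $\mathcal G_\ell$ fails or the event in (4) occurs. Hence
$$\mathbb P(\mathcal E)\le\mathbb P'(\mathcal E)+1/10.\tag{5}$$

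Under $\mathbb Q$, the run is conditionally independent of the rest of the construction given $\mathcal F_\ell$. By (F2),
$$\mathbb Q(\mathcal E)\le3/(2K)\le3/8.\tag{6}$$

The chain rule for relative entropy and (1) give
$$\mathrm{KL}(\mathbb Q,\mathbb P')\le\frac{64\varepsilon^2}3\sum_{t\le T}\mathbb E_{\mathbb Q}\big[S_t\,\mathbf 1_{\mathcal G_\ell}\,(h(I_t)-h_\ell(I_t))^2\big].$$
By the definition of $\mathcal G_\ell$, we have $\mathbf 1_{\mathcal G_\ell}\,g_\ell(v)\le\mathbf 1\{\Omega_\ell(v)\le\theta\}\,g_\ell(v)$ for every $v$. Given $\mathcal F_\ell$, the right side has mean $\bar\omega_\ell(v)$.

Now condition on $\mathcal F_\ell$ and the run, which together determine $S_t$ and $I_t$. Conditional independence and Lemma C.2 yield
$$\mathrm{KL}(\mathbb Q,\mathbb P')\le\frac{64\varepsilon^2}3\Big(\mathbb E_{\mathbb Q}\sum_{t\le T}S_t\,\bar\omega_\ell(I_t)+\frac{27D^3T}{Lb}\Big).$$
By the definition of $S_t$, the sum is at most $B=35200D^4T/(Lb)$. Thus
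$$\mathrm{KL}(\mathbb Q,\mathbb P')\le8\cdot10^5\,\frac{\varepsilon^2D^4T}{Lb}\le\frac1{50},$$
and Pinsker's inequality gives $\mathbb P'(\mathcal E)\le\mathbb Q(\mathcal E)+1/10$.

**Conclusion.** Together with (5) and (6), this shows $\mathbb P(\mathcal E)\le0.575$. By Lemma C.1 and $\delta$-correctness, $\mathbb P(\tau\le T)\le0.575+\delta\le0.825$. Hence
$$\mathbb E[\tau]\ge0.175\,T_0\ge c\,\frac{b\Lambda}{D^5\varepsilon^2}.$$
This expectation is an average over instances of $\mathcal S_\varepsilon$, so one of them satisfies the bound. ∎

## D ALGORITHMS

An average of $j$ samples deviates from its mean by more than $\rho$ with probability at most $2e^{-j\rho^2/2}$.

### D.1 Proof of Lemma 3.1

With probability at least $1-\delta2^{-r}\ge7/8$, all averages in test $r$ are within $\alpha$ of their means. On that event, a $3\alpha$-local maximum is accepted, and any accepted arm is a $7\alpha$-local maximum. Since $7\alpha=\varepsilon$, a union bound over $r$ gives $\delta$-correctness. ∎

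### D.2 Proof of Lemma 3.2

(a) We have $\hat\mu(v_i)\ge\hat\mu(v_1)+(i-1)\alpha$, and valid $\alpha$-estimates differ by at most $1+2\alpha$. So $i\le1/\alpha+3$, which also gives $\rho_i=i\alpha/4$ at every step.

Suppose $v_i$ is returned. A neighbor $u$ that is not a challenger has $\mu_u<\hat\mu(v_i)\le\mu_{v_i}+\alpha$. A challenger has $\mu_u\le\hat\mu(u)+\alpha<\hat\mu(v_i)+2\alpha\le\mu_{v_i}+3\alpha$.

(b) The screening estimates have total price at most $d\sum_{i\ge1}16/i^2\le27d$. The first $j$ steps use at most $1+jd$ estimates $\hat\mu$, each of price $1$.

(c) A challenger $u$ at step $i$ satisfies
$$\mu_u\ge\hat\mu(v_i)-2\rho_i\ge\mu_{v_1}-\alpha+(i-1)\alpha-i\alpha/2=\mu_{v_1}+(i/2-2)\alpha.$$
After step $2q+4$, every challenger therefore lies in $\{u:\mu_u>\mu_{v_1}+q\alpha\}$. Each $\hat\mu(u)$ is drawn at most once. Adding the screening price $27d$ and the at most $1+(2q+4)d$ earlier estimates gives the claim. ∎

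### D.3 Proof of Theorem 3.3

Fix a set of $\min\{m,K\}$ arms with the largest means. Say that $\mathrm{Seed}(m)$ *hits* if it draws one of them. This has probability at least $1-e^{-3}$.

**Lemma D.1.** *Consider an attempt run without the price limit. Suppose all its estimates are valid and Seed, if called, hits. Then the attempt returns a $3\alpha$-local maximum at price at most $75kd$.*

*Proof.* The output is a $3\alpha$-local maximum by Lemma 3.2(a). It remains to bound the price.

If Seed draws a top arm $u$ and returns $v_1$, then $\mu_{v_1}\ge\mu_u-2\gamma$. Hence
$$|\{v:\mu_v>\mu_{v_1}+2\gamma\}|\le m.\tag{7}$$
In Cases II and III we have $K/m\le k^3d$, so Seed has price at most $\lceil3K/m\rceil/k^2\le4kd$.

*Case I.* Climb takes at most $7/\varepsilon+3\le10k$ steps. Its price is at most $38kd$ by Lemma 3.2(b).

*Case II.* Apply Lemma 3.2(c) with $q=2k$, and use (7). The total price is at most $4kd+(4k+32)d+kd\le41kd$.

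*Case III.* The first climb has price at most $(7k+28)d$. If it returns an arm, we are done. Otherwise it is interrupted at an arm $w$ with
$$\hat\mu(w)\ge\hat\mu(v_1)+7\gamma\ge\mu_{v_1}+6\gamma.$$

Let $Z$ be the component found by Flood. Whenever both estimates of an arm are drawn, $|\hat\mu-\tilde\mu|\le\alpha+\gamma\le2\gamma$. In particular $w$ meets the flooding threshold. Every $u\in Z$ has
$$\mu_u\ge\hat\mu(w)-3\gamma>\mu_{v_1}+2\gamma,$$
so $|Z|\le k^3$ by (7). Flood draws $\tilde\mu$ only on $Z$ and its neighbors, and it draws $\hat\mu(z)$. Its price is at most $(d+1)k^3/k^2+1\le2kd+1$.

Let $w'$ be the output of Flood. We claim that every leader $u$ of the last climb lies in $Z$. This holds for $w'$. By induction, each later leader $u$ is adjacent to $Z$, so Flood has drawn $\tilde\mu(u)$. Moreover,
$$\tilde\mu(u)\ge\hat\mu(u)-2\gamma\ge\hat\mu(w')-2\gamma\ge\hat\mu(w)-2\gamma,$$
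so $u\in Z$. It follows that every leader satisfies
$$\hat\mu(u)\le\tilde\mu(u)+2\gamma\le\tilde\mu(z)+2\gamma\le\hat\mu(z)+4\gamma\le\hat\mu(w')+4k\alpha.$$
The last climb thus makes at most $4k$ moves, at price at most $(4k+29)d$. The total price is at most $(17k+58)d\le75kd$. ∎

Every estimate has price at least $\alpha^2$. With the price limit, an attempt therefore draws at most $75kd/\alpha^2$ estimates. Given the past, each is invalid with probability at most $2e^{-\iota}$. By the choice of $\iota$, all are valid with probability at least $9/10$.

Suppose they are all valid and Seed hits. Then the attempt is not abandoned. Otherwise, continuing it with exact means as estimates would contradict Lemma D.1. By Lemma 3.1, each attempt therefore ends the algorithm with conditional probability at least $1-\frac1{10}-e^{-3}-\frac18>\frac12$.

A $\rho$-estimate uses at most $3\iota/\rho^2$ samples, so an attempt uses at most $225kd\iota/\alpha^2$. Hence
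$$\mathbb E[\tau]\le\sum_{r\ge1}2^{1-r}\Big(\frac{225kd\iota}{\alpha^2}+(d+1)\Big\lceil\frac2{\alpha^2}\log\frac{2^{r+1}(d+1)}\delta\Big\rceil\Big).$$
Since $k\le2\Lambda\le2/\varepsilon$, we have $\iota\le C\log(d/\varepsilon)$, and the bound follows. Correctness is given by Lemma 3.1. ∎

## E POTENTIAL GAMES

### E.1 Proof of Theorem 4.1

The upper bound is Theorem 3.3. For the lower bound, note that $\varepsilon\le10^{-3}$ implies $\varepsilon\le1/(12p)$. It suffices to prove the two terms separately.

**Few Players: $n\le p$.** The graph is $(A,n)$-mixing and has degree $n(A-1)\ge nA/2\ge A$. In particular $\Lambda(A^n,A,\varepsilon)\ge\Lambda$. Theorem 2.2 gives $cA\Lambda/(n^5\varepsilon^2)$, and Theorem 2.1 gives $c\,nA\log(1/\delta)/\varepsilon^2$.

**Many Players: $n>p$.** We let groups of players act as single players, using the syndrome map of a Hamming code. Song et al. (2022) also use such codes in their lower bound.

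Let $q\ge1$ be the largest integer with $2^q-1\le\lfloor n/p\rfloor$, so that $2^q\ge n/(2p)$. Put $\Sigma:=\mathbb Z_{\lfloor A/2\rfloor}\times\mathbb F_2^q$. Its size $M$ satisfies $M\ge\max\{2,\,nA/(6p)\}$.

Form $p$ disjoint groups of $2^q-1$ players, and ignore the remaining players. Index the players of each group by the nonzero vectors $y\in\mathbb F_2^q$. Through a fixed surjection, read the action of player $y$ as a pair $(z_y,\beta_y)\in\mathbb Z_{\lfloor A/2\rfloor}\times\mathbb F_2$. The group encodes the symbol
$$\Big(\sum_yz_y,\ \sum_y\beta_y\,y\Big)\in\Sigma.$$
A single player can change this symbol to any other. To shift the second component by $y\ne0$, player $y$ flips $\beta_y$ and sets $z_y$ as needed. To change only the first component, any player of the group changes her $z_y$.

This defines a map $\varphi:[A]^n\to\Sigma^p$ such that every neighbor of $\varphi(a)$ is the image of a neighbor of $a$. So if $a$ is an $\varepsilon$-local maximum of $\mu\circ\varphi$, then $\varphi(a)$ is one of $\mu$. Any $\delta$-correct algorithm on $[A]^n$ therefore yields one on $\Sigma^p$ with the same number of samples.

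The Hamming graph on $\Sigma^p$ is $(M,p)$-mixing and has degree $p(M-1)\ge nA/12$. By the choice of $p$, both $M^{(p-1)/6}$ and $M^{(p-2)/4}$ are at least $1/\varepsilon$. Hence $\Lambda(M^p,M,\varepsilon)=1/\varepsilon\ge\Lambda$. Theorem 2.2 gives $c\,nA\Lambda/(p^6\varepsilon^2)$, and Theorem 2.1 gives $c\,nA\log(1/\delta)/\varepsilon^2$. ∎

### E.2 Proof of Corollary 4.2

Both classes contain the common-payoff games, so the lower bounds follow from Theorem 4.1.

(a) Fix a profile $a^0$. Given $a$, let $a^i$ agree with $a$ on the first $i$ coordinates and with $a^0$ on the others. Put
$$\mu_a:=\frac{\Phi(a)-\Phi(a^0)}n=\frac1n\sum_{i=1}^n\big(u_i(a^i)-u_i(a^{i-1})\big).$$
A unilateral deviation changes $\Phi$ by at most $1$, so $\mu$ has range at most $1$. Replacing each mean reward by an observed one gives a $1$-sub-Gaussian sample of $\mu_a$ from $2n$ plays.

An $(\varepsilon/n)$-local maximum of $\mu$ is a pure $\varepsilon$-equilibrium. Dividing $\varepsilon$ by $n$ multiplies $\Lambda$ by at most $n$. So Theorem 3.3 gives the upper bound of Theorem 4.1 multiplied by $Cn^4$.

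(b) If $n\le2p$, the factor $n^4$ in (a) is polylogarithmic in $1/\varepsilon$.

If $n>2p$, then $n^2\le2^{n/2}$. With $K=A^n$ and $d=n(A-1)$, we get
$$\frac Kd\ge\frac K{d^2}\ge\frac{2^{n-2}}{n^2}\ge2^{p-2}\ge\varepsilon^{-6},$$
so $\Lambda=1/\varepsilon$. Here we use coordinate ascent, as in Song et al. (2022). In each round, estimate every unilateral gain to within $\varepsilon/4$. If some estimated gain exceeds $\varepsilon/2$, make that deviation. Otherwise return the current profile.

When the estimates are accurate, each move raises $\Phi$ by at least $\varepsilon/4$, and the returned profile is an $\varepsilon$-equilibrium. We may therefore cap the number of rounds at $4/\varepsilon+1$. Hoeffding's inequality and a union bound give a $\delta$-correct algorithm with $O\big(nA\,\varepsilon^{-3}\log(nA/(\varepsilon\delta))\big)$ plays. ∎
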